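# A FINITE SET OF MATRICES WHOSE QUASICONVEX HULL HAS A COPY OF EVERY CONTINUUM IN $\mathbb R^d$ AS A COMPONENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convex envelope of the squared-distance function to a finite set is the squared distance to a polytope. We show that the zero set of its quasiconvex envelope can have components of arbitrary shape, provided that the matrices have sufficiently many rows. For each $d$ we construct a number $m=m(d)$ and one finite set of integer $m\times2$ matrices such that every non-empty compact connected subset of $\mathbb R^d$ is similar to a connected component of its quasiconvex hull. We also construct finite sets $K(s)$, depending affinely on a real parameter, such that every non-empty compact subset of $\mathbb R^d$ is similar to an open and closed subset of the hull of some $K(s)$. On this subset, the limit of the relaxed multi-well energy as the wells become infinitely stiff can be any lower semicontinuous function with values in a fixed interval. The number $m$ is large, and we make no claim about $3\times3$ matrices.

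*2020 Mathematics Subject Classification.* 49J45, 26B25, 52A30, 74N15.

*Key words and phrases.* Squared-distance function, quasiconvex envelope, quasiconvex hull, multi-well energy, microstructure, universality.

## 1. Introduction

This paper is concerned with the quasiconvex envelope of the squared-distance function to a finite set $K$ in the space $M^{m\times2}$ of real $m\times2$ matrices. For a continuous function $f\ge0$ the envelope is given by

$$Q[f](X)=\inf\left\{\int_{(0,1)^2}f(X+D\varphi)\,dp:\ \varphi:\mathbb R^2\to\mathbb R^m\text{ Lipschitz and }\mathbb Z^2\text{-periodic}\right\},\tag{1}$$

and the quasiconvex hull of $K$ is

$$K^{qc}=\{X:\ Q[\operatorname{dist}^2(\cdot,K)](X)=0\}.\tag{2}$$

See [6, 19, 21] for equivalent definitions. In the theory of microstructure [2], $K$ is the set of energy wells, and $K^{qc}$ consists of the average deformations which can be accommodated at zero energy.

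For the convex envelope $C$ and the convex hull $C(K)$ one has

$$C[\operatorname{dist}^2(\cdot,K)]=\operatorname{dist}^2(\cdot,C(K)).\tag{3}$$

Zhang [22, 23] used (3) and his compensated convex transforms to derive explicit smooth approximations of maximum-like functions and of the functions $\min_j(|x-y_j|^2+b_j)$. For finite data, his formulae are expressed through the distance to a polytope. As explained in [23], the lower transforms came from the study of quasiconvex relaxations, where $K^{qc}$ takes the place of $C(K)$. One would therefore like to know which sets can take the place of polytopes. The following theorem shows that, for large $m$, every compact shape occurs.

By a *similarity* we mean an affine map which multiplies all distances by the same positive number. The rank-one convex hull of $K$ is denoted by $K^{rc}$.

**Theorem 1.1.** *For every $d\ge1$ there exist*

- *an integer $m$, an open convex set $U\subset M^{m\times2}$ and a similarity $\Lambda:\mathbb R\times\mathbb R^d\to M^{m\times2}$,*
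- *a finite set $K\subset M^{m\times2}$ of integer matrices,*
- *integer matrices $A_j,B_j\in M^{m\times2}$ and integers $b_j\ge0$, $1\le j\le N$,*

*with the following property. Put*

$$K(s)=\{A_j+sB_j:1\le j\le N\},\qquad G_{s,\lambda}(X)=\min_{1\le j\le N}\big(\lambda|X-A_j-sB_j|^2+b_j\big).\tag{4}$$

*Given a non-empty compact set $S\subset[\frac14,\frac34]^d$ and a lower semicontinuous function $\phi:S\to[1,3]$, there is $s\in(0,1)$ such that the following statements hold.*

(i) **Arbitrary components**

*If $S$ is connected, then $\Lambda(s,S)$ is a connected component of $K^{qc}$.*

(ii) **Arbitrary isolated parts**

*We have $K(s)^{qc}\cap U=\Lambda(s,S)$. In particular, $\Lambda(s,S)$ is open and closed in $K(s)^{qc}$.*

(iii) **Arbitrary relaxed energies**

*For $X\in U$,*

$$\lim_{\lambda\to+\infty}Q[G_{s,\lambda}](X)=\begin{cases}\phi(z),&X=\Lambda(s,z),\ z\in S,\\+\infty,&\text{otherwise.}\end{cases}$$

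(iv) **Exact microstructures which are not laminates**

*Every point of $\Lambda(s,S)$ is the mean of a periodic gradient with values in $K$, and of one with values in $K(s)$. It belongs neither to $K^{rc}$ nor to $K(s)^{rc}$.*

Every compact subset of $\mathbb R^d$ is similar to a subset of $[\frac14,\frac34]^d$, so this cube is only a normalization. The set $K$ in (i) does not depend on $S$. In (ii) and (iii) the size of the matrices and the number $N$ depend only on $d$, and all the information on $S$ and $\phi$ is carried by $s$. Item (ii) describes the whole hull in an open set of matrices, not just a section of it.

We have not tried to make $m$ small. The part of the hull outside $U$ is not determined here, and (iii) concerns the limit $\lambda\to+\infty$ rather than a fixed stiffness.

The known exact results point in the opposite direction. Kohn [12] calculated the envelope for two quadratic wells with equal moduli. For finitely many diagonal $2\times2$ matrices the hull is a finite union of rectangles, possibly degenerate [13, 18]. For finitely many triangular $2\times2$ matrices it is semialgebraic [1, 9, 14], and related results for lamination hulls are given in [3]. Meroni and Raiţă [14] conjecture that the rank-one convex hull of every finite set is semialgebraic. Our theorem does not address that conjecture.

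There is also a topological restriction in two important cases. An open and closed part of $K^{rc}$ is generated by the points of $K$ which it contains [11], so $K^{rc}$ has at most as many components as $K$ has points. Faraco and Székelyhidi [7] proved the same localization property for quasiconvex hulls in $M^{2\times2}$. Thus Theorem 1.1 is impossible for $m=2$.

The closest earlier examples come from Šverák's three plane waves [20]. They lead to finite sets in $M^{3\times2}$ with $K^{rc}\ne K^{qc}$; see [15, 19]. A variant in $M^{6\times2}$, described in [19, Section 4.7], uses three complex exponentials related by $z_3=z_1z_2$. It gives a torus whose quasiconvex hull has an additional isolated point. The recent preprint [8] studies the hull of a configuration of four waves and, as we do, uses averages at points where the defect is small at every scale.

Our construction starts from a finite version of Šverák's torus, which we call a *clock*. It forces a microstructure to carry a periodic coordinate system. In these coordinates we place a geometric sequence of strips. Each strip stores a few real numbers as positions of interfaces, and the compatibility of gradients passes these numbers from one strip to the next. The parameter $s$ encodes an infinite list of tests, and the microstructure exists exactly when the initial numbers pass all of them.

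Forcing an infinite structure along a geometric sequence of blocks is an idea from the theory of finitely forcible graph limits [5]. The use of piecewise affine maps to read a sequence of symbols follows Moore [17]. The form of the conclusion is modelled on Mnëv's universality theorem [16]. No result of these three papers is needed below.

The remainder of the paper has two sections. Section 2 constructs the finite sets and the exact microstructures. Section 3 shows that these microstructures account for the whole hull in $U$, proves Theorem 1.1, and ends with some examples.

## 2. Finite sets defined by periodic patterns

We write $p=(x,y)$ for a point of the plane and $e_1,e_2$ for the standard basis. A bar denotes the fractional part, so that $\bar x=x-\lfloor x\rfloor$ and $\bar p=(\bar x,\bar y)$. Subsets of the plane are considered up to null sets. A set is called *polygonal* if it is $2\mathbb Z^2$-periodic and its part in $[0,2)^2$ is a finite Boolean combination of half-planes with rational coefficients.

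We use one fact about Thompson's group [4, Corollary 2.6 and Lemma 4.2]. There are increasing piecewise affine homeomorphisms $F_1,F_2$ of $[0,1]$, with finitely many pieces and rational coefficients, such that any two dyadic rationals $0<v<v'<1$ are sent to $\frac14,\frac34$ by some word in $F_1^{\pm1},F_2^{\pm1}$.

We first describe a process acting on $a=(a_0,\dots,a_{d+1})\in[0,1]^{d+2}$. Its *commands* are START, TEST and the *moves* $(i,F)$, where $1\le i\le d+1$ and $F\in\{F_1^{\pm1},F_2^{\pm1}\}$. Assign to the commands $\gamma$ pairwise disjoint non-degenerate closed intervals $L_\gamma\subset[\frac14,\frac34]$ with rational endpoints. Let $P_\gamma$ be the increasing homeomorphism of $[0,1]$ which maps $L_\gamma$ affinely onto $[\frac14,\frac34]$ and is affine on the two remaining intervals.

An *instruction* $\iota$ consists of closed intervals $J_{\iota,i}$ and increasing homeomorphisms $T_{\iota,i}$ of $[0,1]$, for $0\le i\le d+1$. Every instruction belongs to a command $\gamma$ and has $J_{\iota,0}=L_\gamma$, $T_{\iota,0}=P_\gamma$. For $i\ge1$ we take $J_{\iota,i}=[0,1]$ and $T_{\iota,i}=\mathrm{id}$, except as follows.

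- The move $(i,F)$ has one instruction, with $T_{\iota,i}=F$.
- START has one instruction, with $J_{\iota,i}=[\frac14,\frac34]$ for all $i\ge1$.
- TEST has $2(d+1)$ instructions. Each selects one $i\ge1$ and takes $J_{\iota,i}=[0,\frac14]$ or $J_{\iota,i}=[\frac34,1]$.

A *run* is an infinite sequence $(\iota_k,a^k)_{k\ge0}$ satisfying

$$a_i^k\in J_{\iota_k,i},\qquad a_i^{k+1}=T_{\iota_k,i}(a_i^k),\qquad0\le i\le d+1,\quad k\ge0.\tag{5}$$

Let $V$ be the set of initial values $a^0$ of runs, and let $V_s=V\cap\{a_0=s\}$.

**Lemma 2.1.** *The set $V$ is compact, and its projection to the coordinate $a_0$ is totally disconnected. For every compact $S^+\subset[\frac14,\frac34]^{d+1}$ there is $s\in[\frac14,\frac34]$ such that $V_s=\{s\}\times S^+$.*

*Proof.* Compactness follows by a diagonal argument, since there are finitely many instructions.

The branches $P_\gamma^{-1}:[\frac14,\frac34]\to L_\gamma$ are strict contractions with disjoint images. Hence each infinite sequence of commands is the itinerary of exactly one number $s$, and different sequences give different numbers. These numbers form a Cantor set, which contains the projection of $V$.

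Write $(0,1)^{d+1}\setminus S^+$ as the union of an infinite sequence of open boxes with dyadic vertices in $(0,1)^{d+1}$. For each box choose a finite string of moves carrying it onto $(\frac14,\frac34)^{d+1}$. Follow this string by TEST and then by the inverse string. Concatenate all these strings after an initial START, and let $s$ have the resulting itinerary.

A run with $a_0^0=s$ must follow this itinerary. Put $z=(a_1^0,\dots,a_{d+1}^0)$. START can be executed exactly when $z\in[\frac14,\frac34]^{d+1}$. The TEST belonging to a box can be executed exactly when $z$ lies outside that box. Thus a run exists if and only if $z\in S^+$. □

Next we prepare the pattern in which a run will be drawn. Let $\mathcal D$ be the following finite family of subsets of $(0,1)^2$:

- the square itself;
- the regions above and below the graph of the identity and of each $T_{\iota,i}$;
- the regions to the left and to the right of the vertical line through each endpoint of each $J_{\iota,i}$.

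For $\Delta\in\mathcal D$ and $e\in\{0,1\}$ put

$$\Delta_e=\{(1+\alpha,\,2^{-e}(1+\alpha')):(\alpha,\alpha')\in\Delta\}.$$

These sets are Boolean combinations of finitely many half-planes

$$\{z:\xi\cdot z<\beta\},\qquad\xi\in\mathbb Z^2\text{ primitive},\quad\beta\ge0\text{ rational}.\tag{6}$$

Fix $\rho=2^{-k_0}$ so small that $4\rho|\xi|_1<1$ for every $\xi$ in (6). The *blocks* are the intervals $I_k=(2^{-k}\rho,\,2^{1-k}\rho)$, $k\ge0$. If $\bar x\in I_k$, its relative position in the block is $\alpha=2^k\bar x/\rho-1$. The relative position of $\bar y$ in its block is called $\alpha'$. Define

$$E(\Delta,e)=\{p:\ \bar p\in I_k\times I_{k+e}\text{ for some }k\ge0,\text{ and }(\alpha,\alpha')\in\Delta\}.$$

We shall recognize these sets from finitely many functions, each of which takes finitely many values and depends on one linear form. Their values will be called *letters*.

For $t>0$ define the integer $\operatorname{ind}t$ by $2^{-\operatorname{ind}t}\le t<2^{1-\operatorname{ind}t}$. A *ruler* with direction $\xi$ and rational scale $\kappa\ge1$ has the coordinate and the standard letter

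$$t(p)=\overline{\xi\cdot p}\,/\kappa,\qquad r(p)=\operatorname{ind}t(p)\bmod3.$$

We take the two *basic rulers*, with coordinates $\bar x$ and $\bar y$. For each half-plane (6) with $\beta>0$ we take one more ruler, with direction $\xi$ and scale $\kappa=8^l\beta\ge1$, where $l$ is an integer.

Let $\mathcal P$ be the following finite list of polygonal sets:

- $\{\lfloor x\rfloor\text{ even}\}$, $\{\bar x\in I_0\}$, $\{\bar x<2\rho\}$, and the same three sets for $y$;
- $\{5\rho/4<\bar y<7\rho/4\}$ and $\{\bar y<2\bar x\}$;
- $\{t'>1/2\}$, $\{t/2<t'<t\}$ and $\{t/4<t'<t/2\}$, for all ruler coordinates $t,t'$;
- $\{\xi\cdot\bar p<\beta\bar x/2\}$ and $\{\xi\cdot\bar p<\beta\bar x\}$, for all half-planes (6).

Choose a finite set $\Xi$ of primitive vectors containing

$$\xi_1=(1,0),\qquad\xi_2=(0,1),\qquad\xi_3=(-1,-1),$$

and an integer $q\ge200$, such that all edges of the sets in $\mathcal P$ lie on lines $\xi\cdot p\in2\mathbb Z/q$ with $\xi\in\Xi$. We also require $q\ge2|\xi|_1$ for $\xi\in\Xi$. The standard *clock letters* are

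$$c_\xi(p)=\lfloor q\,\xi\cdot p/2\rfloor\bmod q,\qquad\xi\in\Xi.\tag{7}$$

We abbreviate $c_{\xi_j}$ to $c_j$.

**Lemma 2.2.** *Outside a null set, the standard clock letters at $p$ determine to which sets of $\mathcal P$ the point $p$ belongs. Together with the standard ruler letters, they determine to which sets $E(\Delta,e)$ it belongs.*

*Proof.* We may assume that $p\in[0,2)^2$. The letters $c_1,c_2$ determine a grid square of side $2/q$ containing $p$. In this square $\lfloor q\,\xi\cdot p/2\rfloor$ takes $|\xi|_1$ consecutive values, so it is determined by its residue modulo $q$. This proves the first assertion.

Each $E(\Delta,e)$ lies in $\{\bar x<2\rho,\ \bar y<2\bar x\}$, which the clock recognizes. Let $p$ be in this set and put $j=\operatorname{ind}\bar x$. Then $p\in E(\Delta,e)$ if and only if $2^j\bar p\in\Delta_e$. It is therefore enough to decide whether $\xi\cdot\bar p<2^{-j}\beta$ for each half-plane (6).

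The clock does this when $\beta=0$. For $\beta>0$ put $v=\xi\cdot\bar p/\beta$. The inequality $v<2^{-j}$ is true if $v<\bar x/2$ and false if $v>\bar x$. The clock recognizes both cases.

In the remaining case $\operatorname{ind}v\in\{j,j+1\}$, and the inequality holds exactly when $\operatorname{ind}v=j+1$. Here $0<\xi\cdot\bar p<1$, so the corresponding ruler has coordinate $8^{-l}v$ and letter $\operatorname{ind}v\bmod3$. Comparison with the letter of the basic ruler $\bar x$ settles the question. □

Given a run, we now define some further variables. If $\bar x\in I_k$, put

$$g_i(p)=\mathbf 1_{\{\alpha<a_i^k\}}\quad(0\le i\le d+1),\qquad\tau(p)=\iota_k.$$

If $\bar x>2\rho$, put $g_i=0$ and let $\tau$ be a fixed default instruction. Define $h_i$ and $\tau'$ by the same formulae, with $y,\alpha'$ in place of $x,\alpha$.

One last variable will connect the run with the parameter $s$. Let $\Pi=\{\bar p\in I_0\times I_0\}$ and

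$$\psi(\alpha)=\int_0^\alpha\big(\mathbf 1_{\{v<a_0^0\}}-a_0^0\big)\,dv,\qquad w=\begin{cases}\rho\min\{\psi(\alpha),\alpha',1-\alpha'\}&\text{on }\Pi,\\0&\text{elsewhere.}\end{cases}\tag{8}$$

Since $\psi(0)=\psi(1)=0$ and $0\le\psi\le\frac14$, the function $w$ is Lipschitz. Put $\zeta=0$ outside $\Pi$. On $\Pi$ put $\zeta=*,+,-$ according as the first, second or third term gives the minimum. In particular, $\zeta=*$ on the part of $\Pi$ where $\frac14<\alpha'<\frac34$.

A *state* is a list of values of all the variables: the clock letters, the ruler letters, and $g_i,h_i,\tau,\tau',\zeta$. There are finitely many states. Each run defines a $2\mathbb Z^2$-periodic field of states $\sigma(p)$, called its *standard field*. Let $\mathcal A$ be the set of states which some standard field takes on a set of positive measure. The set $\mathcal A$ depends only on $d$.

Let $\varepsilon(x)=(-1)^{\lfloor x\rfloor}$. Let $\varepsilon^+(x)=1$ if $\bar x\in I_0$, and $\varepsilon^+(x)=\varepsilon(x)$ otherwise. By Lemma 2.2 these signs, and the corresponding signs in $y$, are functions of the clock letters. They are therefore defined for every $\sigma\in\mathcal A$. We associate with $\sigma$ a matrix having the following rows:

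(a) $\mathbf 1_{\{c_\xi=c\}}\,\xi$, for $\xi\in\Xi$ and $c\in\mathbb Z_q$;

(b) $\mathbf 1_{\{r=c\}}\,\xi$, for each ruler $r$, with its direction $\xi$, and $c\in\mathbb Z_3$;

(c) $\varepsilon^+(x)g_ie_1$ and $\varepsilon^+(y)h_ie_2$, for $0\le i\le d$;

(d) $\varepsilon(x)g_{d+1}e_1$ and $\varepsilon(y)h_{d+1}e_2$, and, for each instruction $\iota$, the rows $\varepsilon(x)\mathbf 1_{\{\tau=\iota\}}e_1$ and $\varepsilon(y)\mathbf 1_{\{\tau'=\iota\}}e_2$;

(e) one last row.

For the matrix $M_\circ(\sigma)$ the last row is zero. For the matrix $M_s(\sigma)$ it is

$$(0,0),\quad(g_0-s,0),\quad(0,1),\quad(0,-1)\qquad\text{when }\zeta=0,\ *,\ +,\ -\text{ respectively.}$$

Let $m$ be the number of rows, and set

$$K=M_\circ(\mathcal A),\qquad K(s)=M_s(\mathcal A),\qquad b(\sigma)=4\rho^{-2}\,\mathbf 1_{\{\zeta\ne0\}}\,g_{d+1}.\tag{9}$$

Numbering the elements of $\mathcal A$ gives the data $A_j,B_j,b_j$ in (4). From now on $(M,W)$ stands for either $(M_\circ,V)$ or $(M_s,V_s)$. We write $\hat a=(a_0,\dots,a_d)$.

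**Lemma 2.3.** *There is a similarity $\Lambda:\mathbb R^{d+1}\to M^{m\times2}$ with the following property. If $\sigma$ is the standard field of a run with initial value $a\in W$, then $M(\sigma(p))$ is the gradient of a Lipschitz map and has mean $\Lambda(\hat a)$. The mean of $b(\sigma(p))$ is $4a_{d+1}$.*

*Proof.* Each row in (a)–(d) has the form $f(\xi\cdot p)\xi$ with $f$ bounded, and so is a gradient. The last row is zero or, since $a_0=s$ on $V_s$, equal to $Dw$. Its mean is zero.

The rows (a) and (b) do not depend on the run. The variables $g_i,h_i,\tau,\tau'$ have period one, while $\varepsilon(x+1)=-\varepsilon(x)$. Hence the rows (d) have mean zero. In (c) only the block $I_0$ contributes, and the means are $\rho a_ie_1$ and $\rho a_ie_2$. This defines a similarity $\Lambda$ of ratio $\sqrt2\rho$.

Finally, the set $\{\zeta\ne0,\ g_{d+1}=1\}$ has density $\rho^2a_{d+1}$. □

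## 3. Rigidity of the patterns and the quasiconvex envelope

We introduce two functions on $M^{m\times2}$. Let $Y_c$ be the first entry of the row (a) of $Y$ which belongs to $(\xi_1,c)$, and let $Y^{g_i},Y^{h_i}$ be the rows (c). Define

$$\Theta(Y)=\max_{c\in\mathbb Z_q}(Y_c+Y_{c+1}),\qquad\Phi(Y)=\sum_{i=0}^d\det(Y^{g_i},Y^{h_i}),\qquad U=\{\Theta<2/3\}.$$

The function $\Theta$ is convex and Lipschitz, so $U$ is open and convex. We have

$$\Theta=1\ \text{ on }M(\mathcal A),\qquad\Theta(\Lambda(z))=2/q,\qquad\Phi(\Lambda(z))=\rho^2|z|^2.\tag{10}$$

A *weak solution* is a Lipschitz map $u:\mathbb R^2\to\mathbb R^m$ together with a measurable family of probability measures $\nu_p$ on $\mathcal A$ such that, almost everywhere,

$$Du(p)=\langle\nu_p,M\rangle,\qquad\mathfrak m(Du(p))=\langle\nu_p,\mathfrak m\circ M\rangle\quad\text{for every }2\times2\text{ minor }\mathfrak m.\tag{11}$$

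We regard the variables of a state as random variables under $\nu_p$. A change of coordinates $p\mapsto\omega p+p_0$, with $\omega\in\mathbb R\setminus\{0\}$ and with $u$ rescaled so that its gradient keeps its values, preserves weak solutions. We call it a *normalization*.

If a row of $Du$ is a multiple of $\xi$ almost everywhere, then it is a function of $\xi\cdot p$. Thus the law of each clock or ruler letter depends only on the corresponding linear form. Applying the second identity in (11) to two indicator rows shows that two such letters with non-parallel directions are independent under $\nu_p$.

The proof of Theorem 1.1 rests on the next three lemmas.

**Lemma 3.1.** *Let $u_n:\mathbb R^2\to\mathbb R^m$ be Lipschitz and $\sigma_n:\mathbb R^2\to\mathcal A$ measurable, with $Du_n-M(\sigma_n)\to0$ in $L^2_{\rm loc}$. Then there is a weak solution $(u,\nu)$ such that, along a subsequence,*

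$$\big(Du_n,\Phi(Du_n),b(\sigma_n)\big)\rightharpoonup\big(Du,\Phi(Du),\langle\nu,b\rangle\big)\quad\text{weakly in }L^1_{\rm loc}.$$

**Lemma 3.2.** *Let $(u,\nu)$ be a weak solution with $\Theta(Du)>1/2$ on a set of positive measure. Then one of the following alternatives holds.*

(i) *There is a fixed $c\in\mathbb Z_q$ such that $\nu_p(c_1\in\{c,c+1\})=1$ for almost every $p$.*

(ii) *After a normalization, for almost every $p$ all clock letters have their standard values (7) with probability one.*

**Lemma 3.3.** *In case (ii) of Lemma 3.2 there is $a\in W$ such that the averages of $\big(Du,\Phi(Du),\langle\nu,b\rangle\big)$ over squares tend to*

$$\Psi(a):=\big(\Lambda(\hat a),\ \rho^2|\hat a|^2,\ 4a_{d+1}\big)$$

*as the side length tends to infinity, uniformly in the position of the square.*

*Proof of Lemma 3.1.* Pass to a subsequence along which the functions $\mathbf 1_{\{\sigma_n=\sigma\}}$, $\sigma\in\mathcal A$, converge weakly* in $L^\infty$. Call the limits $\nu_p(\sigma)$. Then $Du_n$ converges weakly in $L^2_{\rm loc}$ to the bounded field $\langle\nu,M\rangle$, which is therefore a gradient $Du$.

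For a minor $\mathfrak m$ we have $\mathfrak m(Du_n)-\mathfrak m(M(\sigma_n))\to0$ in $L^1_{\rm loc}$. Hence $\mathfrak m(Du_n)$ converges weakly in $L^1_{\rm loc}$ to $\langle\nu,\mathfrak m\circ M\rangle$. By the weak continuity of minors [6], its distributional limit is $\mathfrak m(Du)$. □

*Proof of Lemma 3.2.* Let $\mu_j(\theta)$ be the law of $c_j$ at points with $\xi_j\cdot p=\theta$, for $j=1,2,3$. The three letters are pairwise independent. Since $\xi_1+\xi_2+\xi_3=0$, every state in $\mathcal A$ satisfies

$$c_1+c_2+c_3\in\{-1,-2\}\quad\text{in }\mathbb Z_q.\tag{12}$$

*Step 1: the supports are short.* Let $\{i,j,l\}=\{1,2,3\}$. Suppose that at some point $\mu_i$ gives mass greater than $1/2$ to a set $H$ of $L$ consecutive letters. Condition on $c_j=c$, where $c\in\operatorname{supp}\mu_j$. This changes neither the law of $c_i$ nor that of $c_l$. By (12),

$$\mu_l\big(\{-1,-2\}-c-H\big)>1/2.$$

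The sets obtained from two choices of $c$ must intersect. Thus $\operatorname{supp}\mu_j$ has diameter at most $L$ for the cyclic distance.

By hypothesis this applies with $i=1$ and $L=2$ for a set of $x$ of positive measure. By Fubini's theorem, $\operatorname{supp}\mu_2(\theta)$ and $\operatorname{supp}\mu_3(\theta)$ have diameter at most $2$ for almost every $\theta\in\mathbb R$. Applying the observation again with $i=2$ and $L=5$, we find that all three supports have diameter at most $5$ almost everywhere.

*Step 2: lifting to the integers.* Choose measurably $k_j(\theta)\in\operatorname{supp}\mu_j(\theta)$. Then $k_1(x)+k_2(y)+k_3(-x-y)$ is within $17$ of $0$ in $\mathbb Z_q$ almost everywhere. The function

$$Z(\theta)=\int_0^1\exp\Big(-\frac{2\pi\mathrm i}q\big(k_1(x)+k_2(-\theta-x)\big)\Big)\,dx$$

is continuous. For almost every $\theta$, the argument of the integrand is within $2\pi\cdot17/q<\pi/2$ of $2\pi k_3(\theta)/q$ for almost every $x$. Hence $Z$ is bounded away from zero, and its argument satisfies the same estimate.

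Lifting the argument, we obtain a continuous function $\chi_3:\mathbb R\to\mathbb R$ which is within $17$ of $k_3$ modulo $q$ almost everywhere. Construct $\chi_1,\chi_2$ in the same way. Each letter of $\operatorname{supp}\mu_j(\theta)$ then has a unique integer representative $\tilde c_j$ within $22$ of $\chi_j(\theta)$.

By (12), the continuous function $\chi_1(x)+\chi_2(y)+\chi_3(-x-y)$ stays within $68$ of $q\mathbb Z$. Since $q\ge200$, it stays near a single multiple of $q$, which we subtract from $\chi_3$. Now $|\tilde c_1+\tilde c_2+\tilde c_3|\le134$, so (12) holds for the representatives as an identity in $\mathbb Z$.

Setting $x=0$ or $y=0$ shows that $\chi_2(\theta)-\chi_1(\theta)$ and $\chi_3(-\theta)+\chi_1(\theta)$ are bounded. Therefore $\chi_1(x)+\chi_1(y)-\chi_1(x+y)$ is bounded. By Hyers' theorem [10], a continuous function with this property differs from a linear function by a bounded one. Thus there is $\omega\in\mathbb R$ such that $\chi_j(\theta)-\omega\theta$ is bounded for $j=1,2,3$.

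*Step 3: exactness.* Let $\eta_j^-$ and $\eta_j^+$ be the essential infimum and supremum of $\omega\theta-\tilde c_j$, taken over $\theta$ and over all letters in $\operatorname{supp}\mu_j(\theta)$. They are finite. For a state charged by $\nu_p$, the three numbers $\omega\,\xi_j\cdot p-\tilde c_j$ have sum $1$ or $2$.

Any two of the forms $\xi_j\cdot p$ are coordinates on the plane. By independence, any two letters in the corresponding supports occur together with positive probability. Consequently

$$\eta_i^++\eta_j^++\eta_l^-\le2,\qquad\eta_i^-+\eta_j^++\eta_l^-\ge1,\qquad\{i,j,l\}=\{1,2,3\}.\tag{13}$$

Subtraction gives $\eta_i^+-\eta_i^-\le1$. If $\omega=0$, this is alternative (i).

If $\omega\ne0$, the only possible representative is $\tilde c_j=\lfloor\omega\theta-\eta_j^-\rfloor$ for almost every $\theta$. Then $\eta_j^+=\eta_j^-+1$, and (13) yields $\eta_1^-+\eta_2^-+\eta_3^-=0$. With $z=\omega p-(\eta_1^-,\eta_2^-)$ we therefore have $\tilde c_j=\lfloor\xi_j\cdot z\rfloor$. Taking $2z/q$ as the new coordinate makes $c_1,c_2,c_3$ standard.

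*Step 4: the other directions.* Let $\xi\in\Xi$, and let $H_\xi$ be the set of values of $\lfloor\xi\cdot z\rfloor$ on $(0,1)^2$. It consists of $|\xi|_1$ consecutive integers. Every state in $\mathcal A$ satisfies $c_\xi\in\xi\cdot(c_1,c_2)+H_\xi$ modulo $q$.

Fix $\theta\notin\mathbb Z$ and $h\in H_\xi$. Since $\xi$ is primitive, there is $n\in\mathbb Z^2$ with $\xi\cdot n=\lfloor\theta\rfloor-h$. The line $\xi\cdot z=\theta$ crosses $n+(0,1)^2$. The law of $c_\xi$ is constant on this line, so for almost every $\theta$ its support lies in

$$\bigcap_{h\in H_\xi}\big(\lfloor\theta\rfloor-h+H_\xi\big)\pmod q.$$

As $q\ge2|\xi|_1$, this intersection is $\{\lfloor\theta\rfloor\}$. □

*Proof of Lemma 3.3.* We work in the normalized coordinates. For almost every $p$, a state charged by $\nu_p$ occurs in some standard field at points with the same clock letters as $p$. By Lemma 2.2, any restriction which all standard fields obey on a Boolean combination of sets of $\mathcal P$ is therefore obeyed there with $\nu_p$-probability one. Once the rulers are known to be standard, the same principle applies to the sets $E(\Delta,e)$.

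*Step 1: the rulers.* For rulers $r,r'$ with coordinates $t,t'$, standard fields obey the following implications in $\mathbb Z_3$:

$$t'>\tfrac12\Rightarrow r'=1,\qquad\tfrac t2<t'<t\Rightarrow r'-r\in\{0,1\},\qquad\tfrac t4<t'<\tfrac t2\Rightarrow r'-r\in\{1,2\}.\tag{14}$$

We show by induction on $k\ge1$ that every ruler has its standard letter where its coordinate has index $k$. The case $k=1$ is the first implication.

Suppose that $2^{-k-1}<t'<2^{-k}$. Choose a basic ruler $r$ whose direction is not parallel to the direction $\xi$ of $r'$. Along a line $\xi\cdot p=\theta$, the coordinate $t'$ and the law of $r'$ are constant, while $t$ passes through both $(2^{-k},2t')$ and $(2t',2^{1-k})$. On both intervals $r=k$ by the induction hypothesis. For almost every such line, (14) confines $r'$ to

$$\{k,k+1\}\cap\{k+1,k+2\}=\{k+1\}\pmod3.$$

This completes the induction.

*Step 2: the interfaces.* The signs in the rows (c) and (d) are now deterministic functions of $x$ or of $y$. By (11), the laws of $g_i,\tau$ depend only on $x$, and those of $h_i,\tau'$ depend only on $y$. Each variable of the first kind is independent of each variable of the second kind. Outside the blocks they have their default values.

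On $\{\bar p\in I_k\times I_k\}$ we have $\tau=\tau'$ with probability one. Equal independent variables are deterministic. Since one depends only on $x$ and the other only on $y$, their common value is a constant $\iota_k$. It is the same on all integer translates of $I_k\times I_k$.

Standard fields also obey

$$(g_i,h_i)\ne(1,0)\ \text{ if }\alpha'<T(\alpha),\qquad(g_i,h_i)\ne(0,1)\ \text{ if }\alpha'>T(\alpha).\tag{15}$$

This holds with $T=\mathrm{id}$ when $\bar p\in I_k\times I_k$, and with $T=T_{\tau,i}$ when $\bar p\in I_k\times I_{k+1}$.

Consider first an integer translate of $I_k\times I_k$. Let $g(\alpha)$ and $h(\alpha')$ be the expectations of $g_i$ and $h_i$ there. Independence and (15) give, almost everywhere,

$$g(\alpha)(1-h(\alpha'))=0\ \text{ if }\alpha'<\alpha,\qquad(1-g(\alpha))h(\alpha')=0\ \text{ if }\alpha'>\alpha.$$

Let $v$ and $v'$ be the essential suprema of $\{g>0\}$ and $\{h>0\}$, with value $0$ for a null set. The first identity gives $h=1$ on $(0,v)$, and the second gives $g=1$ on $(0,v')$. Thus $v=v'$ and $g=h=\mathbf 1_{(0,v)}$. Every vertical strip meets every horizontal strip, so $v$ does not depend on the translate. Call it $a_i^k$.

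On $I_k\times I_{k+1}$, the same argument applied to $g$ and $h\circ T_{\iota_k,i}$ gives $a_i^{k+1}=T_{\iota_k,i}(a_i^k)$. Moreover, on $I_k\times I_k$ standard fields have $g_i=1$ when $\alpha$ lies to the left of $J_{\tau,i}$, and $g_i=0$ when it lies to the right. Hence $a_i^k\in J_{\iota_k,i}$.

We have proved (5). Thus $(\iota_k,a^k)$ is a run, and all variables except possibly $\zeta$ agree with its standard field. Put $a=a^0\in V$.

*Step 3: the last row.* With probability one, $\zeta=0$ exactly outside $\Pi$, and $\zeta=*$ on $\Pi\cap\{\frac14<\alpha'<\frac34\}$.

If $M=M_s$, the last component $u^m$ has zero gradient outside $\Pi$. The complement of the closure of $\Pi$ is connected, so $u^m$ is constant there. Integrating $\partial_xu^m$ across a square of $\Pi$ at a height $\frac14<\alpha'<\frac34$ gives

$$0=\rho\int_0^1\big(\mathbf 1_{\{\alpha<a_0\}}-s\big)\,d\alpha=\rho(a_0-s).$$

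Hence $a\in V_s$.

For either choice of $M$, the function $u^m$ is bounded, so the averages of $Du^m$ over large squares tend uniformly to zero. The other rows, as well as $\Phi(Du)$ and $\langle\nu,b\rangle$, are periodic. Each term of $\Phi(Du)$ is a function of $x$ times a function of $y$. The conclusion now follows from Lemma 2.3. □

These lemmas concern limits taken at one length scale. A minimizing sequence in (1) may oscillate at many scales, which may vary from place to place. We deal with this by selecting a suitable scale at each point.

**Theorem 3.4.** *Suppose $W\ne\emptyset$ and $X\in U$. Let $u_n(p)=Xp+\varphi_n(p)$, with $\varphi_n$ Lipschitz and $\mathbb Z^2$-periodic. Let $\sigma_n$ be measurable $\mathbb Z^2$-periodic fields with values in $\mathcal A$, and assume that*

$$\int_{(0,1)^2}|Du_n-M(\sigma_n)|^2\,dp\to0,\qquad\int_{(0,1)^2}b(\sigma_n)\,dp\to b_*.$$

*Then there is $a\in W$ with $X=\Lambda(\hat a)$ and $4a_{d+1}\le b_*$.*

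*Proof.* Put $R_0=[0,1)^2$ and

$$f_n=|Du_n-M(\sigma_n)|^2,\qquad\Psi_n=\big(Du_n,\Phi(Du_n),b(\sigma_n)\big).$$

Write $(\cdot)_R$ for the average over a square $R$ with sides parallel to the axes. Choose positive numbers $\epsilon_n\to0$ with $(f_n)_{R_0}\le\epsilon_n^2$. Let $\Omega_n$ be the set of Lebesgue points $p\in R_0$ of $Du_n$ such that $(f_n)_R\le\epsilon_n$ for every square $R$ containing $p$. Periodicity and the Hardy–Littlewood maximal inequality give

$$\operatorname{meas}(R_0\setminus\Omega_n)\le C\epsilon_n.\tag{16}$$

Fix $\delta>0$. Call a dyadic square $R$ *good* for $n$ if $\operatorname{dist}\big((\Psi_n)_R,\Psi(W)\big)<\delta$. We claim that, for all large $n$, every point of $\Omega_n$ lies in a good square.

Suppose not. Along a subsequence, choose points $p_n\in\Omega_n$ which lie in no good square. We have $\operatorname{dist}(Du_n(p_n),M(\mathcal A))\le\sqrt{\epsilon_n}$. By (10), for large $n$ all sufficiently small dyadic squares $R$ containing $p_n$ satisfy $\Theta((Du_n)_R)\ge2/3$. On the other hand, $\Theta((Du_n)_{R_0})=\Theta(X)<2/3$. Hence there are a dyadic square $R_n$ and one of its four children $R_n'$, both containing $p_n$, such that

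$$\Theta\big((Du_n)_{R_n}\big)<\tfrac23\le\Theta\big((Du_n)_{R_n'}\big).\tag{17}$$

Translate and dilate so that $R_n$ becomes $R_0$, rescaling $u_n$ to preserve the values of its gradient. After passing to a subsequence, $R_n'$ becomes a fixed child $R'$ of $R_0$. Every square containing $R_0$ contains the image of $p_n$, so the rescaled functions $f_n$ tend to zero in $L^1_{\rm loc}(\mathbb R^2)$. Lemma 3.1 gives a weak solution $(u,\nu)$ with

$$\Theta\big((Du)_{R_0}\big)\le\tfrac23\le\Theta\big((Du)_{R'}\big).$$

The second inequality and the convexity of $\Theta$ show that Lemma 3.2 applies. The first excludes its alternative (i).

By Lemma 3.3 there are $a\in W$ and an integer $j\ge0$ such that the limiting averages over all squares of side $2^j$ are within $\delta/2$ of $\Psi(a)$. The $j$-th dyadic ancestor of $R_n$ has only finitely many possible positions after rescaling. By weak convergence it is good for large $n$. This contradicts the choice of $p_n$ and proves the claim.

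A dyadic square containing $R_0$ has the same average as $R_0$, by periodicity. We may therefore use only good squares contained in $R_0$. The maximal ones are disjoint and cover $\Omega_n$. The rest of $R_0$ contributes $o(1)$ to $(\Psi_n)_{R_0}$, by (16) and the bound $|\Psi_n|\le C(1+f_n)$. Since minors are null Lagrangians,

$$(\Psi_n)_{R_0}\to(X,\Phi(X),b_*).$$

Letting $n\to\infty$ and then $\delta\to0$, we find that this limit lies in the convex hull of the compact set $\Psi(W)$. Write it as a finite convex combination $\sum_l\theta_l\Psi(a^{(l)})$ with positive weights.

As $\Lambda$ is affine, $X=\Lambda\big(\sum_l\theta_l\hat a^{(l)}\big)$. Comparing the second components and using (10), we obtain

$$\Big|\sum_l\theta_l\hat a^{(l)}\Big|^2=\sum_l\theta_l|\hat a^{(l)}|^2.$$

Thus all the $\hat a^{(l)}$ coincide. The point $a^{(l)}$ with the smallest last coordinate has the required properties. □

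*Proof of Theorem 1.1.* Let $\hat W=\{\hat a:a\in W\}$. If $X\in M(\mathcal A)^{qc}\cap U$, take a minimizing sequence in (1) for the squared distance, and let $M(\sigma_n)$ be a nearest point to $Du_n$. Theorem 3.4 applies along a subsequence. Together with Lemma 2.3 and (10), it gives

$$M(\mathcal A)^{qc}\cap U=\Lambda(\hat W)\qquad\text{whenever }W\ne\emptyset.\tag{18}$$

This set is compact. It is therefore both open and closed in $M(\mathcal A)^{qc}$.

Given $S$ and $\phi$, the set

$$S^+=\{(z,t):z\in S,\ \phi(z)/4\le t\le3/4\}$$

is a compact subset of $[\frac14,\frac34]^{d+1}$. By Lemma 2.1 we may choose $s$ with $V_s=\{s\}\times S^+$. Item (ii) is then (18) for $(M_s,V_s)$.

To prove (i), use (18) for $(M_\circ,V)$. By Lemma 2.1, the coordinate $a_0$ is constant on every connected subset of $\hat V$. The part of $\hat V$ where $a_0=s$ is $\{s\}\times S$. If $S$ is connected, this is a component of $\hat V$. Its image is a component of $K^{qc}$, because $\Lambda(\hat V)$ is open and closed in $K^{qc}$.

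Now we turn to (iii). The limit exists by monotonicity. For $z\in S$, the standard field of a run starting from $(s,z,\phi(z)/4)$, rescaled to period one, shows that

$$Q[G_{s,\lambda}](\Lambda(s,z))\le\phi(z)\qquad\text{for all }\lambda>0.$$

Conversely, suppose that the limit at $X\in U$ is a finite number $\ell$. Choose a test map for $G_{s,n}$ with energy at most $\ell+1/n$, and let $\sigma_n(p)$ attain the minimum in (4). Since $b\ge0$, the hypotheses of Theorem 3.4 hold along a subsequence, with $b_*\le\ell$. Hence $X=\Lambda(s,z)$ for some $(z,t)\in S^+$ with $\phi(z)\le4t\le\ell$. This proves (iii).

The first assertion of (iv) is Lemma 2.3. For the second we use Kirchheim's locality theorem [11, Theorem 4.7]: if $H$ is a compact set of matrices and $O$ is bounded, then

$$H^{rc}\cap O=\big[(H\cap O)\cup(H^{rc}\cap\partial O)\big]^{rc}\cap O.$$

Take $H=M(\mathcal A)$, and let $O$ be a bounded open neighbourhood of $\Lambda(\hat W)$ whose closure lies in $U$. Since $H^{rc}\subset H^{qc}$, the set in square brackets is empty by (10) and (18). Hence $H^{rc}\cap O=\emptyset$. □

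The result is not confined to two independent variables.

**Corollary 3.5.** *Let $m=m(d)$ be as in Theorem 1.1, and let $m'\ge m$ and $n\ge2$. There is a finite set of integer $m'\times n$ matrices such that every non-empty compact connected subset of $\mathbb R^d$ is similar to a component of its quasiconvex hull.*

*Proof.* Add zero rows and columns to the matrices of $K$, and call the resulting set $K'$. Write $Y=Y'+Y''$, where $Y'$ is the original $m\times2$ block. Then $\operatorname{dist}^2(Y,K')=\operatorname{dist}^2(Y',K)+|Y''|^2$, and

$$Q[\operatorname{dist}^2(\cdot,K')](Y)=Q[\operatorname{dist}^2(\cdot,K)](Y')+|Y''|^2.$$

The lower bound follows by applying (1) on two-dimensional slices and Jensen's inequality to the second term. The upper bound follows by using test maps of the first two variables with values in $\mathbb R^m$. Thus the two hulls are isometric. □

We close with three examples.

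**Example 3.6.** Take $d=2$ in Theorem 1.1(i). The circle, the closed topologist's sine curve, the Sierpiński carpet and the pseudo-arc all occur as components of the hull of one finite set. So do arcs of every Hausdorff dimension in $[1,2]$. A component of the quasiconvex hull of a finite set need therefore be neither locally connected nor path connected.

**Example 3.7.** Take $d=1$. Choosing $S$ finite in (ii) gives hulls with arbitrarily many isolated points, although the size of the matrices is fixed and the number of wells is bounded. Choosing $S=[\frac14,\frac34]$ in (iii), we may take $\phi$ continuous and nowhere differentiable. With the convex envelope in place of $Q$, the corresponding limit is convex and piecewise affine on the polytope $C(K(s))$.

**Example 3.8.** If $g$ is a quasiconvex quadratic form, the translated convex envelope

$$C[\operatorname{dist}^2(\cdot,K)-g]+g$$

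is a lower bound for $Q[\operatorname{dist}^2(\cdot,K)]$. It has the same form as the lower transforms of [22, 23]. Whenever it is finite it is semialgebraic, by the theorems of Carathéodory and Tarski–Seidenberg. The zero set of a semialgebraic function has finitely many components. For the set $K$ of Theorem 1.1, the zero set of the quasiconvex envelope has uncountably many. Hence no maximum of finitely many such bounds equals this envelope.
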